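# The Worst-Case Number of Cuts in Benson's Relaxation Algorithm for Optimizing over the Efficient Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benson's relaxation algorithm maximizes a linear function over the efficient set of a linear program with $p$ criteria by adding one cut per iteration. Suppose that some $\tau$ cuts would be enough to stop it. For fixed $p$, outcome sets of diameter at most one, and exactly solved relaxations, this paper determines the worst-case number of iterations whose trial solution is dominated by a margin $\varepsilon$. For small $\varepsilon$ and $\tau\le\varepsilon^{-(p-1)/2}$, its exact order is $\tau\log(2/(\tau^2\varepsilon))$ when $p=2$, and $\tau^{1/(p-1)}\varepsilon^{-(p-2)/2}$ when $p\ge3$. The lower bounds hold for the equal-weights start and for every way of breaking ties. From that start, on explicit three-criteria problems, the algorithm generates all of exponentially many efficient extreme points although one cut would suffice.

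**Key words.** Global optimization, efficient set, multiple objective linear programming, relaxation algorithms, iteration complexity.

## 1. Introduction

Let $X\subseteq R^n$ be a nonempty polytope with extreme point set $X_{\rm ex}$, and let $C$ be a $p\times n$ matrix, $p\ge2$. Write $e$ for the vector of ones in $R^p$.

DEFINITION 1.1. A point $x\in X$ is *efficient* if no $x'\in X$ has $Cx'\ge Cx$ and $Cx'\ne Cx$. For $\varepsilon>0$, it is *$\varepsilon$-dominated* if some $x'\in X$ has $Cx'\ge Cx+\varepsilon e$.

With $X_E$ the set of efficient points, problem (P) is
$$\theta=\max\langle d,x\rangle,\quad\text{subject to }x\in X_E .$$

Benson [3] solves (P) by a cutting method of Blankenship–Falk type [4]. Each cut comes from a new efficient extreme point, so there are at most $q=|X_E\cap X_{\rm ex}|$ iterations. The purpose of a relaxation method, however, is to avoid generating all these points. One would therefore like to replace $q$ by a bound in terms of the number $\tau$ of cuts that the instance needs. This paper shows how far that can be done. With two criteria the overhead is logarithmic in the accuracy. With three or more it is a power of the accuracy, and the bound $q$ can be attained when $\tau=1$.

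The closest earlier results are of three kinds.

First, packing arguments bound the iterations of general semi-infinite cutting methods [11, 15]. For approximating an entire convex body or upper image, they give the rate $\varepsilon^{-(p-1)/2}$ [1, 5, 7, 9]. These bounds do not involve $\tau$. The bound below has smaller order whenever $\tau=o(\varepsilon^{-(p-1)/2})$.

Second, slow examples are known. Turan, Jäschke and Kannan [15] give a semi-infinite program for which every discretization needs exponentially many points in the dimension. They also discuss an example of Mitsos in which the Blankenship–Falk method uses 27 points where one suffices. Our examples borrow from Nemirovski's example for Kelley's method [8, Section XV.1.1] the idea of a flat piece surrounded by many steep cuts.

Third, Daskalakis, Diakonikolas and Yannakakis [6] compare the Chord algorithm with the smallest approximation of a given bicriteria frontier. We make a comparison of that kind for problem (P), with any fixed number of criteria. To our knowledge, matching bounds in $\tau$ and $\varepsilon$ were not known.

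Section 2 states the algorithm and the results. Section 3 gives the upper bounds, Section 4 the examples, and Section 5 some concluding remarks. The packing theorem behind the upper bounds is proved in the Appendix. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $p$.

## 2. The Relaxation Algorithm

Put $r=p-1$, and let
$$\Delta=\{\lambda\ge0\mid\langle e,\lambda\rangle=1\},\qquad D=\{\lambda\in\Delta\mid\lambda\ge e/M\}.$$
The set $D$ is the normalized form of the weight set in [3]. The normalization is harmless because the cuts are homogeneous in $\lambda$.

Each $x\in X$ defines an affine function $\ell_x(\lambda)=\lambda^TCx$ on the $r$-dimensional affine hull of $\Delta$. Let $h=\max_{x\in X}\ell_x$. A point is efficient exactly when $\ell_x(\lambda)=h(\lambda)$ for some positive $\lambda$ [12]. Call $M$ *valid* if $\lambda$ can always be taken in $D$. As in [3], the algorithm is run only with valid $M$. By the minimax theorem, $x$ is $\varepsilon$-dominated exactly when $\ell_x\le h-\varepsilon$ on $\Delta$.

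For a finite nonempty $S\subseteq X$, put $m_S=\max_{x\in S}\ell_x$. The relaxed problem $(\mathrm{PI}_S)$ is
$$\max\langle d,x\rangle,\quad\text{subject to }\ell_x(\lambda)\ge m_S(\lambda),\ x\in X,\ \lambda\in D .$$

RELAXATION ALGORITHM [3]. Choose $x^0\in X_E\cap X_{\rm ex}$. Iteration $k\ge0$ is as follows.

*Step k.1.* Find an optimal solution $(\bar x,\bar\lambda)$ of $(\mathrm{PI}_S)$ for $S=\{x^0,\dots,x^k\}$.

*Step k.2.* Stop if $\langle d,\bar x\rangle=\langle d,x^j\rangle$ for some $j\le k$.

*Step k.3.* Find $x^*$ maximizing $e^TCx$ over $\{x\in X\mid Cx\ge C\bar x\}$. Stop if $Cx^*=C\bar x$, that is, if $\bar x\in X_E$.

*Step k.4.* Let $x^{k+1}\in X_{\rm ex}$ maximize $\ell_x(\bar\lambda)$.

Step $k.1$ is assumed to be solved exactly. A *run* is an execution with any choices among tied solutions. The *equal-weights start*, suggested in [3], takes $x^0$ to maximize $e^TCx$.

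DEFINITION 2.1. A nonempty set $S\subseteq X_E\cap X_{\rm ex}$ is *sufficient* if $x\in X_E$ for every optimal solution $(x,\lambda)$ of $(\mathrm{PI}_S)$. An iteration is *$\varepsilon$-poor* if its trial solution $\bar x$ is $\varepsilon$-dominated.

The cuts of a sufficient set would stop the algorithm at once. An iteration that is not $\varepsilon$-poor supplies a point of value at least $\theta$ that is not $\varepsilon$-dominated. Define
$$\Phi(\tau,\varepsilon)=\begin{cases}\tau\log_2\dfrac{2}{\tau^2\varepsilon},&p=2,\\[2mm] \tau^{1/(p-1)}\,\varepsilon^{-(p-2)/2},&p\ge3.\end{cases}$$

THEOREM 2.1. *For each $p\ge2$ there is $\varepsilon_0>0$ such that the following hold for $0<\varepsilon\le\varepsilon_0$ and integers $1\le\tau\le\varepsilon^{-(p-1)/2}$.*

(1) *Suppose that $CX$ has Euclidean diameter at most one, $M$ is valid, and some sufficient set has at most $\tau$ points. Then every run, from any start, has $O(\Phi(\tau,\varepsilon))$ iterations that are $\varepsilon$-poor. Without the third hypothesis, the number is $O(\varepsilon^{-(p-1)/2})$.*

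(2) *For every $M\ge p+1$, there is an instance satisfying all three hypotheses on which every run from the equal-weights start begins with $\Omega(\Phi(\tau,\varepsilon))$ consecutive $\varepsilon$-poor iterations.*

The next result concerns exact termination and the size of the input.

THEOREM 2.2. *Let $p\ge3$, $M\ge p+1$ and $\nu\ge1$. There is an instance with $O(\nu)$ variables and constraints, and rational coefficients of $O(\nu)$ bits, for which $M$ is valid, a single point is sufficient, and $q=(2^\nu+1)^{p-2}+2$. Every run from the equal-weights start generates all $q$ efficient extreme points. The unique optimal solution is generated last.*

An obvious repair is to keep the efficient point $x^*$ of Step $k.3$ as a second cut. This does not give a polynomial bound.

THEOREM 2.3. *Let $p=4$, $M\ge5$ and $\nu\ge1$. There is an instance obeying the same size bounds, with $M$ valid and three points sufficient, on which every run from the equal-weights start takes at least $2^{\nu-1}$ iterations even if each $x^*$ is also added to $S$.*

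## 3. Upper Bounds

Identify the affine hull of $\Delta$ isometrically with $R^r$, with origin $e/p$. Then $\Delta$ lies in the unit ball. After subtracting $\ell_{x^0}$ from every function, all gradients lie in the unit ball too. Let $a_1,\dots,a_\tau$ be the functions of a sufficient set, with gradients $z_i$.

Number the $\varepsilon$-poor iterations $t=1,\dots,N$. In the $t$-th one, let $u_t$ be the weight found in Step $k.1$, and let $v_t$ be the excess of $h$ over the current $m_S$ at $u_t$. Let $\ell_t$, with gradient $y_t$, be the function generated in Step $k.4$. If the algorithm stops first, take any $\ell_x$ attaining $h(u_t)$. Then $\ell_t(u_t)=h(u_t)$, $\varepsilon\le v_t\le1$, and
$$(h-\ell_s)(u_t)\ge v_t\quad(s<t),\qquad \min_i\,(h-a_i)(u_t)<v_t. \tag{1}$$
To see the second inequality, note that $\bar x$ is inefficient and has value at least $\theta$. Hence $(\bar x,u_t)$ violates a cut of the sufficient set, and $a_i(u_t)>\ell_{\bar x}(u_t)\ge m_S(u_t)$ for some $i$.

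We use two identities, valid for all $s,t$. The first is
$$\langle y_s-y_t,u_s-u_t\rangle=(h-\ell_s)(u_t)+(h-\ell_t)(u_s). \tag{2}$$
For the second, fix $i$ and put $g_t=y_t-z_i$ and $\varphi_t=(h-a_i)(u_t)\ge0$. Then
$$\langle g_s,u_s-u_t\rangle=(h-\ell_s)(u_t)+\varphi_s-\varphi_t. \tag{3}$$

The following is the classical packing argument of [5, 7], in the coordinates of Minty [10].

LEMMA 3.1. *Let pairs $(u_t,g_t)\in R^k\times R^k$, $k\le r$, satisfy $|u_{tl}|\le1$ and $|g_{tl}|\le\beta_l$, where $\beta_l>0$. If $\langle g_s-g_t,u_s-u_t\rangle\ge\delta>0$ for $s\ne t$, there are $O\big(\prod_l(1+\sqrt{\beta_l/\delta})\big)$ pairs.*

*Proof.* Multiply $u_{tl}$ by $\sqrt{\beta_l}$ and divide $g_{tl}$ by $\sqrt{\beta_l}$. The points $u_t+g_t$ now lie in a box with half-sides $2\sqrt{\beta_l}$. They are at least $2\sqrt\delta$ apart, since $|a+b|^2\ge4\langle a,b\rangle$. Compare volumes. □

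By (1), (2) and the lemma, $N=O(\varepsilon^{-r/2})$. This is the last assertion of Theorem 2.1(1).

### 3.1. THREE OR MORE CRITERIA

The main geometric result says that the classical bound improves when $\tau$ affine functions come close to $h$ at all the packed points. Its proof is in the Appendix.

THEOREM 3.1. *Let $r\ge2$ and $0<w\le1$. Let $\ell_1,\dots,\ell_N,a_1,\dots,a_\tau$ be affine minorants of a convex function $h$ on $R^r$. Assume that their gradients, and points $u_1,\dots,u_N$, lie in the unit ball, and that*
$$\ell_t(u_t)=h(u_t),\qquad(h-\ell_s)(u_t)\ge w\quad(s<t),\qquad\min_i\,(h-a_i)(u_t)\le2w .$$
*Then $N=O(\tau^{1/r}w^{-(r-1)/2})$.*

Apply this to the iterations with $w\le v_t<2w$, for $w=\varepsilon,2\varepsilon,4\varepsilon,\dots$. Summing the geometric series proves Theorem 2.1(1) for $p\ge3$.

### 3.2. TWO CRITERIA

Here $r=1$, and we adapt Radzik's product argument for Newton's method [13]. Assign $t$ to the least $i$ maximizing $a_i(u_t)$. The resulting groups occupy disjoint intervals. Let $U_i$ and $Y_i$ be the diameters of the sets of $u_t$ and of $y_t$ in group $i$, taken as zero for an empty group. Monotonicity of subgradients gives $\sum U_i\le2$ and $\sum Y_i\le2$.

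In group $i$, consider the indices with $g_t\ge0$. The others are treated symmetrically. For two such indices $s<t$, (1) and (3) give $g_s(u_s-u_t)>\varphi_s\ge0$. Thus $g_s>0$ and $u_s>u_t$. Exchanging $s$ and $t$ in (3) gives
$$0\le g_t(u_s-u_t)\le\varphi_s-\varphi_t .$$
Using (3) once more,
$$g_s(u_s-u_t)\ge\max\{\varphi_s,\varepsilon\}\ge(\varphi_s+\varepsilon)/2 .$$
With $\zeta=(\varphi_t+\varepsilon)/(\varphi_s+\varepsilon)$, these yield $g_t/g_s\le2(1-\zeta)$. Since $2\zeta(1-\zeta)\le1/2$, the product $g_t(\varphi_t+\varepsilon)$ at least halves from each index to the next.

Every index but the last has $g_t\ge\varepsilon/U_i$. By (1) and (2), every index but the first has $\varphi_t\le U_iY_i$. Between the second index and the next-to-last, each factor of the product can therefore fall by a ratio of at most $1+U_iY_i/\varepsilon$.

Counting both signs, the group has at most $6+8\log_2(1+\sqrt{U_iY_i/\varepsilon})$ members. As $\sum\sqrt{U_iY_i}\le2$, concavity gives
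$$N\le6\tau+8\tau\log_2\Big(1+\frac2{\tau\sqrt\varepsilon}\Big).$$
This completes the proof of Theorem 2.1(1). □

REMARK 3.1. Only $\bar x\notin X_E$ and $v_t\ge\varepsilon$ were used. Suppose that $p=2$, the data have encoding length $L$, and Step $k.1$ returns weights of length polynomial in $L$. Every nonterminal iteration then has $v_t\ge2^{-\mathrm{poly}(L)}$, so the algorithm stops within $\tau\,\mathrm{poly}(L)$ iterations. By Theorem 2.2, this fails for $p=3$.

## 4. The Examples

### 4.1. A CONSTRUCTION PRINCIPLE

We describe an instance by listing affine functions on $\Delta$, one for each extreme point of $X$. Any finite list can be realized. Take $X$ to be a standard simplex, and let the column of $C$ belonging to $f$ hold the values of $f$ at the corners of $\Delta$.

Our lists consist of *good* functions and *decoys*. The decoys are divided into levels $B_1,\dots,B_J$. There is a family $A$ of good functions such that
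$$b\le m_A-\varepsilon\ \text{ on }\Delta\quad\text{for every decoy }b, \tag{4}$$
and a distinguished $a^*\in A$ that attains $h$ somewhere in $D$. By (4), Step $k.4$ generates only good functions.

Let $m$ be the maximum of the current cuts. A decoy $b$ is *exposed at* $u\in D$ if $b(u)\ge m(u)$. A *vertex* of $m$ is the projection of a vertex of its epigraph over $D$.

LEMMA 4.1. *For the simplex realization, $d$ can be chosen so that:*

(1) *Some sufficient set has at most $p|A|$ points. If all members of $A$ are efficient, then $A$ is sufficient.*

(2) *If a decoy of $B_j$ is exposed somewhere, the iteration is $\varepsilon$-poor, the algorithm does not stop, and a decoy of $B_1\cup\dots\cup B_j$ is exposed at $\bar\lambda$.*

*Proof.* The function $\ell_x-m$ attains its maximum over $D$ at a vertex of $m$. So the points $x$ feasible in a relaxation form the union of the polytopes $\{x\in X\mid\ell_x(u)\ge m(u)\}$ over these vertices $u$. Choose $\mu\in(0,1)$ below every positive coordinate of every extreme point of these polytopes, for all nonempty families of good cuts.

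Put $a^*$ in level $J+1$ and the other good functions in level $J+2$. Give each function in level $j$ the objective coefficient $-\mu^{-j}$. An extreme point that uses a level later than $j$ has value below $-\mu^{-j}$. Hence, if a function of level $j$ is feasible, every optimal solution uses only levels $1,\dots,j$. With (4), this proves (2).

It also shows that an optimal $x$ for the cuts $A$ uses only decoys and $a^*$. By (4), feasibility then forces $x=a^*$.

Finally, each outcome is at most some outcome in a face of $CX$ that maximizes a positive weighted sum. This face has dimension at most $p-1$. By Carathéodory's theorem, each cut in $A$ is therefore implied by at most $p$ cuts from efficient extreme points. These cuts leave $a^*$ feasible, which proves (1). □

LEMMA 4.2. *Let $f_0$ alone attain $h$ at $e/p$. For $j=1,\dots,J'$, suppose that $B_j=\{b_j\}$ and that there are $c_j\in D$ and a good function $f_j$ such that:*

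(a) *$b_j\le\max\{f_0,\dots,f_{j-1}\}$ on $D$, with equality exactly at $c_j$;*

(b) *$f_j$ alone attains $h$ at $c_j$.*

*Then every run from the equal-weights start generates $f_1,\dots,f_{J'}$ in its first $J'$ iterations, all $\varepsilon$-poor. Afterwards none of $b_1,\dots,b_{J'}$ is exposed.*

*Proof.* By (a), (b) and (4), $b_j$ is nowhere exposed once $f_0,\dots,f_j$ are present. Inductively, Lemma 4.1(2) forces $\bar\lambda=c_j$ in the $j$-th iteration, and (b) forces the cut $f_j$. □

### 4.2. EXAMPLES OF POLYNOMIAL SIZE

Let $T=2^{-\nu}\mathbb Z\cap[0,1]$. Let $Q$ be the Klee–Minty type polytope
$$0\le s_\nu\le1,\qquad s_i/2\le s_{i-1}\le1-s_i/2\quad(i=1,\dots,\nu).$$
By induction, $Q$ is the convex hull of the points at which every coordinate takes one of its two bounds. These are the points with $s_0=t\in T$ and $s_i=\min\{2s_{i-1},2-2s_{i-1}\}$.

At such a point, $4s_{i-1}(1-s_{i-1})=s_i+s_i(1-s_i)$. This gives the sawtooth identity $s_0-\sum_{i\ge1}4^{-i}s_i=t^2$, as used in [16]. Thus a linear map takes the extreme points of $Q$ bijectively to the points $(t,t^2)$, $t\in T$.

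Each list below has a few single functions and two families indexed by $t\in T^k$, whose members depend affinely on the pairs $(t_l,t_l^2)$. Give each single function and each family a nonnegative weight, with total weight one. Give a family of weight $\alpha$ variables in $\alpha Q^k$, written as homogeneous linear constraints. The resulting polytope $X$ has $O(\nu)$ variables and constraints, and exactly one extreme point for each listed function.

There is one decoy level, so $d$ can be explicit. Let $\alpha_B$ be the decoy weight, and let $\alpha_O$ be the total weight of good functions other than $a^*$. Let the integer $K=O(1)$ bound all differences of listed functions on $\Delta$. Put
$$\langle d,x\rangle=\alpha_B-(2K/\varepsilon)\alpha_O .$$
Feasibility for the cuts $A$ implies $\varepsilon\alpha_B\le K\alpha_O$. So $a^*$, of value $0$, is the unique optimal $x$ both for these cuts and for (P). While a decoy is exposed, the relaxed value is $1$, and every optimal solution is a mixture of decoys. Thus the conclusion of Lemma 4.1(2) holds here too.

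*Proof of Theorem 2.2.* Put $\beta=4p^4$ and use the coordinates
$$u_l=2p^3(\lambda_l-1/p)\quad(l\le p-2),\qquad v=2p^3(2\beta+4)(\lambda_{p-1}-1/p)-\beta-2 .$$
Then $e/p$ is the point $(0,-\beta-2)$, and $2\|u\|_1\le\beta$ on $\Delta$. Since $M\ge p+1$, the set $D$ contains $[-1,1]^{p-2}\times[-\beta-2,\beta+2]$.

Let $\delta=4^{-\nu}$ and $\varepsilon=\delta/(2\beta+4)$. The good functions are
$$F=0,\qquad a^*=\varepsilon(v+\beta+1),\qquad G_t=v+2\langle t,u\rangle-|t|^2\quad(t\in T^{p-2}).$$
The decoys are $b_t=\varepsilon(G_t-\delta)$. The function $g=\max_tG_t$ satisfies $v\le g\le v+\beta$ on $\Delta$, so (4) holds with $A=\{a^*\}$. Also, $a^*$ alone attains $h$ at $(0,-1)$. Hence $\{a^*\}$ is sufficient.

To check $M$, note that $g=0$ implies $a^*>0$. So the maximizers at any $(u,v)\in\Delta$ lie in one of the sets
$$\{F,a^*\},\qquad\{a^*\}\cup\{G_t\mid t\text{ is a grid point nearest to }u\}.$$
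The first set is maximal at $(0,-\beta-1)\in D$. For the second, project $u$ onto $[0,1]^{p-2}$, which preserves its nearest grid points. Then choose $v\in(-\beta-1,1)$ with $g=a^*$, which is possible by continuity. The whole second set is maximal at this point of $D$. Thus $M$ is valid.

The equal-weights start gives $F$. Wherever a decoy is exposed, $g\ge\delta$, and therefore
$$a^*\le\varepsilon g+\varepsilon(\beta+1)<g/2+\delta/2\le g .$$
So the new cut is some $G_t$ as long as a decoy is exposed.

At the point $(t,\delta-|t|^2)\in D$ we have $b_t=0$, while $G_{t'}=\delta-|t-t'|^2\le0$ for $t'\ne t$. Hence $b_t$ stays exposed until $G_t$ itself is generated. The first $(2^\nu+1)^{p-2}$ iterations are therefore $\varepsilon$-poor. They generate all the $G_t$, since no cut is repeated [3, Theorem 2.3].

At this stage $a^*$ is strictly above all the cuts at $(0,-1)$. Mixing it with a little of a decoy gives a feasible point of value greater than $\theta=0$. So the algorithm does not stop, and it generates $a^*$, the only good function left. □

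*Proof of Theorem 2.3.* Choose fixed rational affine coordinates $(w,u,v)$ in which $e/4=(0,0,-1)$ and $D\supseteq[-2,2]^3$. For $z\in R^2$, let $L_z=v+2z_1u-z_2w$. Put
$$o=(1/2,3/8),\quad\gamma=4^{-\nu},\quad\delta=\gamma/20,\quad\eta=\delta/9,\quad\varepsilon=\eta\delta .$$
Let $A$ consist of $\eta L_z$ for $z=(0,0),(1,0),(1,1)$, and let $a^*$ be any of them. The other good functions are $F=0$ and $G_t=L_{(t,t^2)}$, $t\in T$. The decoys are
$$b_t=\eta\big((1-\delta)G_t+\delta L_o\big)-\varepsilon .$$
The triangle spanned by the three points $z$ contains $o$ and all $(t,t^2)$, so (4) holds. All good functions vanish at the origin. Hence they are all efficient, $M$ is valid, and $A$ is sufficient. The start is $F$.

Let $g=\max_tG_t$ and $R=g-L_o$. The triangle with corners $(0,0),(1/2,1/4),(1,1)$ contains $o$ and each point $o+(z-o)/9$. Thus $R\ge0$ and $L_z\le g+8R$. Wherever a decoy is exposed, $g>\delta R$, so $\eta L_z<\eta(1+8/\delta)g\le g$. Step $k.4$ then returns some $G_t$.

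Consider the test points $\omega_t=(1,t,\gamma-t^2)$. There $G_t=\gamma$, $|L_o|\le1$, and $G_{t'}\le0$ for $t'\ne t$. In particular, $b_t(\omega_t)\ge\eta(\gamma-3\delta)$.

Suppose that $\bar x$ is a mixture of decoys giving weight at most $1/2$ to $b_t$. Then $\ell_{\bar x}(\omega_t)\le\eta(\gamma/2+\delta)$. The affine function $\ell_{x^*}-\ell_{\bar x}$ is nonnegative on $D$ and at most $\varepsilon$ at the origin. By symmetry it is at most $2\varepsilon$ on $[-2,2]^3$. Consequently
$$\ell_{x^*}(\omega_t)\le\eta(\gamma/2+3\delta)<b_t(\omega_t).$$
Each of the two new cuts therefore ends the exposure of $b_t$ at $\omega_t$ for at most one $t$. Since $|T|=2^\nu+1$, at least $2^{\nu-1}$ iterations occur. □

### 4.3. GENERAL $\tau$ WITH TWO CRITERIA

In this subsection and the next, $F_c(u)=|u|^2-|u-c|^2$ denotes the affine function tangent to $|u|^2$ at $c$.

Choose the coordinate $u$ so that $D=[-1,1]$. Then $\Delta\subseteq[-3,3]$. Fix integers $0\le i\le\nu$, and mark the points $c=(j+1/3)2^{-i}$ for $0\le j<2^i$. Let $A$ consist of their functions $F_c$, with any $a^*\in A$.

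List, by nonincreasing length, the dyadic subintervals of $[0,1]$ that have length at least $2^{-\nu}$ and contain a marked point. There are at least $2^i(\nu-i+1)$ of them. The good functions are the members of $A$, the functions $F_0$ and $F_1$, and $F_\xi$ for each midpoint $\xi$ of a listed interval. Each alone attains $h$ at its point of tangency. Outside $D$, only $F_0$ or $F_1$ is maximal, so $M$ is valid.

The first decoy is $2c(u-1)$, where $c\ge1/3$ is the largest marked point. It lies at least $5/9$ below $F_c$. On $D$ it lies below $F_0$, touching it only at $1$.

Each listed interval $[\xi-l,\xi+l]$ contains a marked point $c$ with $|c-\xi|\le l/3$. Indeed, if its length is at most $2^{-i}$, the marked point trisects it. Otherwise take $c=\xi+2^{-i}/3$. Give the interval the decoy
$$F_c-l^2+(c-\xi)^2 .$$
This lies below $\max\{F_{\xi-l},F_{\xi+l}\}$ and touches it only at $\xi$. It also lies at least $8l^2/9$ below $F_c$, so (4) holds with $\varepsilon=4^{-\nu}/5$.

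Put each decoy in its own level, in the order given. When an interval is reached, the tangents at both endpoints have been generated, and no tangent at an interior point has. Lemma 4.2 applies. It gives at least $2^i(\nu-i+1)$ initial $\varepsilon$-poor iterations, while the $2^i$ points of $A$ are sufficient.

### 4.4. GENERAL $\tau$ WITH THREE OR MORE CRITERIA

The plan is to force many flat cuts first, and then a ring of steep cuts around each.

Use the coordinate $u=p(p+1)(\lambda-e/p)$ in the $r$-dimensional space $e^\perp$. Then $D$ contains the unit ball. Choose parameters
$$0<\sigma\le\frac1{64p},\quad\rho=\frac\sigma8,\quad0<\varepsilon\le\frac{\rho^2}{40r},\quad\delta=40r\varepsilon,\quad\eta=\frac{2\varepsilon}{\rho^2}.$$
Thus $\delta\le\rho^2$ and $\eta\sqrt r\le1$.

Let $W_k=8pu_k-1$ for $k=1,\dots,p$, and let $W=\max_kW_k$. Since $\max_ku_k\ge|u|/p$, we have $W\ge6|u|$ for $|u|\ge1/2$. Also $W\le-1/2$ for $|u|\le1/(16p)$. The convex function $\psi=\max_{|c|\le1}F_c$ equals $|u|^2$ on the unit ball and is everywhere at most $2|u|$.

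*First stage.* We build a sequence satisfying condition (a) of Lemma 4.2. Start with $f_0=F_0$. For $k=1,\dots,p$, let $c_k$ be the corner of $D$ where $u_k$ takes its maximum $\omega\ge1/2$. Put $f_k=W_k$ and $b_k=u_k-\omega$. Condition (a) holds because the other $W_j$ are negative at $c_k$. Moreover, $b_k\le\max\{F_0,W_k\}-1/4$ everywhere.

Now repeat the following step while the current maximum $m$ satisfies $\max_D(\psi-m)\ge\sigma^2$. Choose a vertex $c$ of $m$ attaining this maximum. One exists because $\psi-m$ is convex on each cell of $m$. Since $m\ge W$ and $m\ge F_0$, we have $0<|c|<1/2$. So $c$ is interior to $D$, and $p$ current functions with affinely independent gradients are active there. Take their average as the next decoy, which satisfies (a). Append $F_c$ to the sequence.

Call these points $c$, together with $0$, *centers*. They are at least $\sigma$ apart, so the process ends with $O(\sigma^{-r})$ centers. At a center $c$, every first-stage function other than $F_c$ is at most $|c|^2-\sigma^2$.

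The final maximum $\hat m$ exceeds $\psi-\sigma^2$ on $D$. Hence every $u$ with $|u|\le1/(16p)$ is within $\sigma$ of a center. It follows that $\Omega(\sigma^{-r})$ centers satisfy $|c|\le1/(32p)$. Call these *inner*.

*Second stage.* Take a maximal set $\Xi$ of unit vectors with pairwise inner products at most $1-\delta/\rho^2$. Then $|\Xi|=\Omega((\sigma^2/\varepsilon)^{(r-1)/2})$. For inner $c$ and $\xi\in\Xi$, add a good function and a decoy:
$$G_{c\xi}=F_c+\rho\langle\xi,u-c\rangle-\rho^2=F_{c+\rho\xi/2}-\tfrac34\rho^2,$$
$$b_{c\xi}=F_c+\eta(G_{c\xi}-F_c-\delta).$$
These decoys together form the last level.

The remaining good functions make up $A$, with $a^*=F_0$. They are the first-stage functions $f_j$, the function $b+\varepsilon$ for each averaged decoy $b$, and the functions
$$F_c-\varepsilon\pm\eta\rho\sqrt r\,\langle o_l,u-c\rangle\qquad(c\text{ inner},\ l=1,\dots,r), \tag{5}$$
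where $o_1,\dots,o_r$ is an orthonormal basis. For fixed $c$, the maximum of (5) is at least $F_c-\varepsilon+\eta\rho|u-c|\ge b_{c\xi}+\varepsilon$. Thus (4) holds, and $|A|=O(\sigma^{-r})$.

We need three facts. Note that each function (5) is at most $|u|^2-\varepsilon+\rho t-t^2$, where $t=|u-c|$.

(i) *For $|u|\ge1/2$, every good function other than the $W_k$ is below $W$.* The $F_c$, the $G_{c\xi}$ and the functions (5) are at most $2|u|$ there. An averaged decoy involves some $F_c$, because all the $W_k$ agree only at $0$. Hence $b+\varepsilon\le W-2/p+\varepsilon<W$.

It follows that $W_k$ alone attains $h$ at $c_k$. It also follows that the maximizers at any $u\in\Delta\setminus D$ are those at $u/|u|\in D$. So $M$ is valid.

(ii) *At each center $c'$, the function $F_{c'}$ alone attains $h$.* The other first-stage functions were treated above. Each $b+\varepsilon$ is at most $|c'|^2-\sigma^2(p-1)/p+\varepsilon$ there. Each $G_{c\xi}$ is everywhere below $|u|^2$. The functions (5) are below $|c'|^2$ because $t=0$ or $t\ge\sigma$.

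(iii) *Every member of $A$ is below $\hat m+\delta$ on $D$.* Only the functions (5) with $|u|<1/2$ need checking. If $t\le2\sigma$, they exceed $F_c$ by at most $32\sqrt r\,\varepsilon<\delta$. If $t>2\sigma$, they are below $|u|^2-\sigma^2<\hat m$.

By (i), (ii) and Lemma 4.2, every run from the equal-weights start performs the first stage. Afterwards, suppose that $b_{c\xi}$ is exposed at $u$. Then $\eta(G_{c\xi}-F_c-\delta)\ge\hat m-F_c\ge0$ at $u$. Since $\eta\le1$, this gives $G_{c\xi}(u)\ge\hat m(u)+\delta$. By (iii), the algorithm generates only functions of type $G$ while a decoy is exposed.

Finally, consider $u=c+(\rho+\delta/\rho)\xi$. There $b_{c\xi}=F_c$ and $|u-c|\le\sigma/4$. For $\xi'\ne\xi$,
$$G_{c\xi'}(u)-F_c(u)\le(\rho^2+\delta)(1-\delta/\rho^2)-\rho^2\le0 .$$
For another center $c'$, both $c'$ and $c'+\rho\xi'/2$ are farther than $\sigma/4$ from $u$. So $F_{c'}$ and $G_{c'\xi'}$ are below $F_c$ at $u$. So is $W$, which is at most $-1/2$ there.

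Thus $b_{c\xi}$ stays exposed until $G_{c\xi}$ is generated. The number of initial $\varepsilon$-poor iterations is therefore
$$\Omega(\sigma^{-r}|\Xi|)=\Omega(\sigma^{-1}\varepsilon^{-(r-1)/2}). \tag{6}$$

*Proof of Theorem 2.1(2).* In each construction all functions are $O(1)$ on $\Delta$. Dividing $C$ by a constant $K_p$ makes the diameter of $CX$ at most one. It is therefore enough to obtain the margin $\varepsilon'=K_p\varepsilon$ before dividing.

For $p=2$, use Section 4.3. Take the largest $\nu$ with $4^{-\nu}/5\ge\varepsilon'$, and the largest $i$ with $2^i\le\min\{\tau,2^\nu\}$. Then $2^\nu$ has order $\varepsilon^{-1/2}$ and $2^i$ has order $\tau$. Hence $2^i(\nu-i+1)=\Omega(\Phi)$.

For $p\ge3$, put $\sigma=K'\tau^{-1/r}$ with $K'$ a large constant. Since $\varepsilon\le\tau^{-2/r}$, we have $\varepsilon'\le\rho^2/(40r)$. If $\sigma\le1/(64p)$, the construction above has $p|A|\le\tau$, and (6) is $\Omega(\Phi)$. Otherwise $\tau=O(1)$. Then use the instance of Theorem 2.2, with the largest $\nu$ whose margin is at least $\varepsilon'$. □

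## 5. Concluding Remarks

For fixed $p$ and exactly solved relaxations, we have shown the following.

(1) For outcome sets of diameter at most one, a sufficient set of bounded size lowers the worst-case number of $\varepsilon$-poor iterations from order $\varepsilon^{-(p-1)/2}$ to order $\varepsilon^{-(p-2)/2}$ when $p\ge3$. When $p=2$, it lowers it to order $\log(1/\varepsilon)$. Theorem 2.1 gives the exact order for all intermediate sizes.

(2) From the equal-weights start, the bound $q$ of [3] can be attained with three criteria and one sufficient cut. With four criteria, keeping the dominating point of Step $k.3$ does not prevent exponential behavior.

These lower bounds concern the rule for choosing cuts, not the difficulty of problem (P). They use large negative values of $d$ at unneeded efficient points, so they say nothing about the objective gap relative to the range of $d$ over $X$. We have also not counted the linear programs solved inside Step $k.1$.

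## 6. Appendix: Proof of Theorem 3.1

Let $y_t$ and $z_i$ be the gradients of $\ell_t$ and $a_i$, and let $\mathbb B$ be the unit ball. If $\tau\ge w^{-r/2}$, the result follows from (2) and Lemma 3.1. Assume therefore that $\sigma=\tau^{-1/r}\ge\sqrt w$. Put $\kappa=12r+14$.

Two classical facts about a convex body $K\subset R^r$ are used; see [14]. By Minkowski's centroid inequality, a nonnegative affine function on $K$ is at most $r+1$ times its value at the centroid. By John's theorem, $K$ lies in a rectangular box of volume $O(\operatorname{vol}K)$.

The first lemma forms groups of bounded total volume. Its selection argument is modeled on economic cap coverings [2].

LEMMA 6.1. *The indices can be partitioned into at most $\tau$ nonempty groups $T_j$ such that $(h-a_j)(u_t)\le\kappa w$ for $t\in T_j$, and the bodies*
$$K_j=\operatorname{conv}\{u_t\mid t\in T_j\}+\sqrt w\,\mathbb B$$
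*have total volume $O(1)$.*

*Proof.* Put $\tilde a_i=a_i-|z_i|^2/2$ and $f_i=\max_j\tilde a_j-\tilde a_i\ge0$. Expansion gives
$$(\tilde a_j-\tilde a_i)(u+z_i+b)=(a_j-a_i)(u)+\langle z_j-z_i,b\rangle-\tfrac12|z_j-z_i|^2 . \tag{7}$$
Hence
$$f_i(u+z_i+b)\le(h-a_i)(u)+|b|^2/2 . \tag{8}$$
Define the convex sets $Z_i(k)=\{\xi\in3\mathbb B\mid f_i(\xi)\le kw\}$, and let $Z_i=Z_i(3)$.

First assign each $t$ to an $i$ with $(h-a_i)(u_t)\le2w$, and consider only those $i$ that are used. By (8), $Z_i$ contains the ball of radius $\sqrt w$ about $u_t+z_i$, and $f_i\le2w$ at its center. For $k\ge3$, convexity shows that shrinking $Z_i(k)$ toward this center by the factor $1/(k-2)$ puts it inside $Z_i$. Thus
$$\operatorname{vol}Z_i(k)\le k^r\operatorname{vol}Z_i . \tag{9}$$

Let the *core* of $Z_i$ be its image under shrinking by $1/2$ about its centroid. Choose a maximal set $J$ of used indices with pairwise disjoint cores. All cores lie in $3\mathbb B$, so $\sum_{j\in J}\operatorname{vol}Z_j=O(1)$.

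For each used $i$, choose $j\in J$ whose core meets that of $Z_i$, with $j=i$ when $i\in J$. The affine function $\tilde a_i-\tilde a_j+3w=f_j-f_i+3w$ is nonnegative on $Z_i$. It is at most $6w$ at a common core point, hence at most $12w$ at the centroid of $Z_i$. So it is at most $12(r+1)w$ on $Z_i$.

For $t$ assigned to $i$, evaluate at $u_t+z_i$ and use (7). This gives $(a_i-a_j)(u_t)\le12(r+1)w$, so $(h-a_j)(u_t)\le\kappa w$. Put $t$ in $T_j$. By (8), $K_j+z_j\subseteq Z_j(\kappa+1)$, and (9) finishes the proof. □

Call $t\in T_j$ *far* if $|y_t-z_j|>\sigma$, and *near* otherwise.

LEMMA 6.2. *There are $O(\sigma^{-1}w^{-(r-1)/2})$ far indices.*

*Proof.* For $t\in T_j$, consider the minorants $\ell'_t=(1-\alpha)\ell_t+\alpha a_j$ with $0\le\alpha\le1/(4\kappa)$, and their gradients $y'_t$. The gap $h-\ell'_t$ is at most $w/4$ at $u_t$. It is at least $3w/4$ at every later point of the sequence. For $s<t$ and any two such minorants,
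$$\begin{aligned}\langle y'_s-y'_t,u_s-u_t\rangle={}&(h-\ell'_s)(u_t)+(h-\ell'_t)(u_s)\\&-(h-\ell'_s)(u_s)-(h-\ell'_t)(u_t)\ \ge\ w/4 .\end{aligned}$$
So the segments traced by $u_t+y'_t$ are at mutual distance at least $\sqrt w$. Their open $\sqrt w/2$-neighborhoods are disjoint and lie in $3\mathbb B$. For a far index, the segment has length at least $\sigma/(4\kappa)$, and its neighborhood has volume $\Omega(\sigma w^{(r-1)/2})$. □

LEMMA 6.3. *With $\gamma=(r-1)/(2r)$, the group $T_j$ has $O\big((\sigma^rw^{-r}\operatorname{vol}K_j)^\gamma\big)$ near indices.*

*Proof.* Enclose $K_j$ in a box of volume $O(\operatorname{vol}K_j)$, with center $c$ and half-sides $\alpha_l\ge\sqrt w$. In the axes of this box, put $g_t=y_t-z_j$ and
$$\hat u_{tl}=(u_{tl}-c_l)/\alpha_l,\qquad\hat g_{tl}=\alpha_lg_{tl}/w,\qquad E_l=\sigma\alpha_l/w\ge1 .$$
For near indices, $|\hat u_{tl}|\le1$ and $|\hat g_{tl}|\le E_l$. It suffices to prove the bound $O((\prod_lE_l)^\gamma)$.

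Split these indices into $8\kappa$ classes, in each of which $\varphi_t=(h-a_j)(u_t)$ varies by at most $w/8$. Within a class, (3) gives
$$\langle\hat g_s,\hat u_s-\hat u_t\rangle\ge\tfrac78,\qquad\langle\hat g_t,\hat u_t-\hat u_s\rangle\ge-\tfrac18\qquad(s<t). \tag{10}$$
Discard the last index of each class. By (10), all the others have $\|\hat g_t\|_\infty\ge1/(4r)$.

Subdivide further according to a coordinate $k$ attaining this norm, the sign of $\hat g_{tk}$, and the number $\rho=2^i/(4r)$, $i\ge0$, with $\rho\le|\hat g_{tk}|<2\rho$. Note that $\rho\le E_k$.

Within a subclass, put $g'_t=\rho\hat g_t/|\hat g_{tk}|$. The multiplier lies in $(1/2,1]$, so (10) gives
$$\langle g'_s-g'_t,\hat u_s-\hat u_t\rangle\ge\tfrac7{16}-\tfrac18>\tfrac14 .$$
All the $g'_t$ have the same $k$-th coordinate, so that coordinate can be deleted. The others satisfy
$$|g'_{tl}|\le\min\{E_l,\rho\}\le E_l^{(r-1)/r}\rho^{1/r}.$$
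The right side is at least $1/(4r)$. Lemma 3.1 in dimension $r-1$ therefore bounds the size of the subclass by $O(\rho^\gamma\prod_{l\ne k}E_l^\gamma)$. Since $\gamma>0$, summing over the dyadic values $\rho\le E_k$ gives $O((\prod_lE_l)^\gamma)$. There are $O(1)$ choices of class, coordinate and sign. □

*Proof of Theorem 3.1.* By Lemma 6.2, there are $O(\tau^{1/r}w^{-(r-1)/2})$ far indices. By Lemma 6.1 and concavity, $\sum_j(\operatorname{vol}K_j)^\gamma=O(\tau^{1-\gamma})$. Since $\sigma^r=1/\tau$, Lemma 6.3 bounds the number of near indices by
$$O(\tau^{1-2\gamma}w^{-r\gamma})=O(\tau^{1/r}w^{-(r-1)/2}).\qquad\square$$
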